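# CRITICAL VALUES OF OPTIMIZATION PROBLEMS WITHOUT A COMMON O-MINIMAL STRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ioffe proved that a normal optimization problem with locally Lipschitz data has finitely many critical values if all the data are definable in one o-minimal structure. We determine how far the requirement of a common structure can be relaxed. For a normal problem with locally Lipschitz cost, equality and inequality constraints in $n$ variables, it is enough that any $n$ of these functions be definable in a common structure. For $n\ge2$ this number cannot be lowered to $n-1$. Under the weaker condition, the critical values of a smooth normal problem can form any countable union of compact sets of box dimension zero, for instance the set of rationals. No other sets occur as long as each of the data is definable in some structure. We also prove a converse to Ioffe's theorem: finitely many o-minimal structures lie in a common one if and only if finiteness holds for all normal Lipschitz problems that mix them. Finally, in a jointly normal Lipschitz family with separately definable data and $d$ parameters, the abnormal parameters form a set of Hausdorff dimension at most $d-1$, which may be dense.

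**Key words:** *critical value, normal problem, Sard theorem, incompatible o-minimal structures, box dimension, theorem of the complement*

**Mathematics Subject Classification:** *49J53, 58K05, 03C64, 90C30, 90C31*

## 1 Introduction

A critical value of an optimization problem is a value of the cost at a feasible point satisfying the Lagrange multiplier rule. Ioffe [7] showed that a normal problem with locally Lipschitz data has finitely many critical values, provided the cost, the constraint mapping and the constraint set are definable in an o-minimal structure. He also obtained a uniform bound for definable families, and conditions under which abnormal problems are confined to a lower dimensional set of parameters.

These theorems need the *same* structure for all the data. So do the definable Sard theorem [2] and the later results on generic optimality, qualification and transversality [3, 6, 8]. The requirement has content, because there is no largest o-minimal structure. Rolin, Speissegger and Wilkie [17] proved that every $C^\infty$ function on a segment is a sum of two functions, each definable in its own structure, and Le Gal [11] found a structure that is incompatible with the restricted analytic functions. It follows at once from [17] that finiteness can fail when each of the data is merely definable somewhere. In this paper we ask when it fails, how badly, and what remains true.

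The first answer is an exact threshold. In a problem with equality and inequality constraints in $n$ variables, finiteness holds if any $n$ of the cost and constraint functions are definable in a common structure (Theorem 5.2). Our main example (Theorem 5.1) shows that $n-1$ is not enough, even if the data are smooth and all but one of them are real analytic. The critical values in the example can be any prescribed nonempty countable union of compact sets of box dimension zero. Thus a normal problem in the plane, with a definable analytic cost and one definable smooth constraint, can have precisely the rational numbers as its critical values.

The example is extremal. We show that no other sets of critical values are possible, even for nonsmooth data and a general constraint set (Theorem 5.3). The generic normality theorems of [7] also survive if dimension is understood in the sense of Hausdorff, although the exceptional set can become dense (Theorem 5.6 and Example 5.7).

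It could still be that the failure is peculiar to specially built structures, and that many incompatible structures can be mixed with no harm to finiteness. Theorem 5.5 rules this out: *every* incompatible finite collection of structures produces a normal problem with infinitely many critical values. In this sense the hypothesis of Ioffe's theorem is necessary.

We use several known tools. The example rests on Le Gal's criterion for o-minimality [11] and on a construction of the kind used by Bates and Norton [1]. The upper bounds combine the passage to a Lagrangian, as in [7], with Yomdin's estimate for almost critical values [20] and smooth parametrization [15]. The converse uses the theorem of the complement [9, 19]. Its closest predecessor is Lion's theorem [12] that, for suitable differential algebras of $C^\infty$ functions, finiteness implies uniform finiteness.

Section 2 deals with smooth functions and §3 with the multiplier rule. In §4 we prove three results on collections of o-minimal structures. The main theorems are in §5. All spaces are Euclidean, and all structures contain the semi-algebraic sets.

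## 2 Critical Values of Smooth Functions

For a bounded set $K$, let $\nu(K,\varepsilon)$ be the least number of balls of radius $\varepsilon$ covering $K$. The (upper) *box dimension* $\dim_BK$ is the infimum of those $\delta>0$ for which $\nu(K,\varepsilon)=O(\varepsilon^{-\delta})$ as $\varepsilon\to0$. It is not smaller than the Hausdorff dimension.

**Definition 2.1.** A set $K\subset\mathbb R$ is *thin* if it is compact and $\dim_BK=0$.

The two statements of this section are essentially known, from [20] and [1] respectively. We include proofs of the forms we need.

**Proposition 2.2.** *Let $U\subset\mathbb R^D$ be a bounded open box, $k\ge2$, and let the derivatives of order $k$ of $L\in C^k(U)$ be bounded by $M$. Then for $0<\varepsilon\le1$*
$$\nu\big(\{L(w):\|\nabla L(w)\|\le\varepsilon\},\varepsilon\big)\le C\varepsilon^{-D/k},$$
*where $C$ depends only on $U$, $k$ and $M$.*

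*Proof.* We use Yomdin's theorem [20]: the values of a polynomial $P$ of degree at most $k$ at the points of $[0,1]^D$ where $\|\nabla P\|\le\eta$ can be covered by $c(D,k)$ intervals of length $\eta$.

Cover $U$ by $O(\delta^{-D})$ cubes of side $\delta=\varepsilon^{1/k}$. On the intersection of such a cube with $U$, a Taylor polynomial $P$ of degree $k-1$ satisfies $|L-P|=O(\delta^k)$ and $\|\nabla L-\nabla P\|=O(\delta^{k-1})$. Hence $\|\nabla P\|=O(\delta^{k-1})$ at the points in question. After the cube is rescaled to unit size, this bound becomes $O(\varepsilon)$. So each cube contributes $O(1)$ intervals of length $\varepsilon$. □

**Proposition 2.3.** *Let $E\ne\emptyset$ be a countable union of thin sets. Then $E$ is the set of critical values of a function $W\in C^\infty(\mathbb R)$ such that $W^{(k)}(t)=O(1+|t|)$ for every $k\ge0$. If $E$ is thin, $W$ can be taken constant on $(-\infty,0]$ and on $[1,\infty)$.*

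*Proof.* Fix $\chi\in C^\infty(\mathbb R)$ equal to $0$ for $t\le0$ and to $1$ for $t\ge1$, with $\chi'>0$ on $(0,1)$.

Let first $E=K$ be thin. List the bounded components of $\mathbb R\setminus K$ as $(\alpha_j,\alpha_j+\ell_j)$, with $\ell_1\ge\ell_2\ge\dots$. The points $\alpha_1,\dots,\alpha_j$ are at mutual distances at least $\ell_j$, so $j\le\nu(K,\ell_j/3)$. Therefore $\ell_j$ decreases faster than any power of $j$. Put
$$\lambda_j=\frac1{2j^2},\qquad a_j=\sum_{i:\,\alpha_i<\alpha_j}\lambda_i,\qquad \varphi(t)=\min K+\sum_j\ell_j\,\chi\Big(\frac{t-a_j}{\lambda_j}\Big).$$
The series converges uniformly with all its derivatives. The intervals $I_j=(a_j,a_j+\lambda_j)$ are disjoint and lie in $(0,1)$. The derivative $\varphi'$ is positive on them and zero elsewhere.

Since $K$ has measure zero, $\varphi$ maps $I_j$ onto $(\alpha_j,\alpha_j+\ell_j)$ and $\mathbb R$ onto $[\min K,\max K]$. Being monotone, it maps the complement of $\bigcup I_j$ onto $K$. So $W=\varphi$ will do.

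Now let $E=\bigcup_{j\ge1}K_j$ with $K_j$ nonempty and thin, and let $\varphi_j$ be the corresponding functions. The function
$$\omega_j(t)=\varphi_j(t)+(\min K_{j+1}-\max K_j)\chi(t-1)$$
equals $\min K_j$ for $t\le0$ and $\min K_{j+1}$ for $t\ge2$. Its critical values form the set $K_j\cup\{\min K_{j+1}\}$. Choose numbers $t_j$ with $t_{j+1}\ge t_j+2$ and $t_j\ge\sup|\omega_j^{(k)}|$ for $0\le k\le j$. Set $W=\min K_1$ on $(-\infty,t_1]$ and $W(t)=\omega_j(t-t_j)$ on $[t_j,t_{j+1}]$. Then $W$ is smooth, its set of critical values is $E$, and $|W^{(k)}(t)|\le t$ for $t\ge t_{k+1}$. □

## 3 The Problem and Its Multipliers

We consider the problem
$$(\mathbf P)\qquad\text{minimize } f(x)\quad\text{s.t.}\quad F(x)\in Q,$$
where $x\in\mathbb R^n$, $F=(F_1,\dots,F_m)$ and $Q\subset\mathbb R^m$, under the assumption

(**A**) $f$ and $F$ are locally Lipschitz and $Q$ is closed.

We call the problem *standard* if $Q$ is a product of sets each equal to $\{0\}$ or $(-\infty,0]$.

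We write $\partial$ for the limiting subdifferential, $N$ for the limiting normal cone, and $\partial_Ch(x)=\operatorname{conv}\partial h(x)$ for Clarke's subdifferential. The graphs of $N(Q,\cdot)$ and of $\partial h$, for locally Lipschitz $h$, are closed. The following rules hold for locally Lipschitz functions and $y\in\mathbb R$ (see [16, Chapters 9 and 10]):
$$\partial(h_1+h_2)(x)\subset\partial h_1(x)+\partial h_2(x),\qquad\partial(yh)(x)\subset y\,\partial_Ch(x);\tag{3.1}$$
$$x^*\in\partial(yh)(x)\iff(x^*,-y)\in N(\operatorname{Graph}h,(x,h(x)));\tag{3.2}$$
$$x^*\in\partial\big(h(\cdot,p)\big)(x)\ \Longrightarrow\ (x^*,p^*)\in\partial h(x,p)\ \text{ for some }p^*.\tag{3.3}$$

**Definition 3.1** (see [7]). A feasible point $x$ is *critical* if there is a nonzero pair $(\lambda,y^*)$ with
$$\lambda\ge0,\qquad y^*\in N(Q,F(x)),\qquad0\in\partial(\lambda f+y^*\circ F)(x).\tag{3.4}$$
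Then $f(x)$ is a *critical value*. The problem, or its constraint system, is *normal* if (3.4) with $x$ feasible and $\lambda=0$ implies $y^*=0$.

By [7, Theorem 2.3], normality is the same as metric regularity of $F(\cdot)-Q$ at $(x,0)$ for all feasible $x$.

**Proposition 3.2.** *Let $(\mathbf P)$ be normal and satisfy* (**A**). *Then its critical points in a closed ball form a compact set, and at these points (3.4) holds with $\lambda=1$ and uniformly bounded $y^*$.*

*Proof.* Let triples $(x_j,\lambda_j,y_j^*)$ satisfy (3.4), with $x_j$ feasible, and converge to $(x,\lambda,y^*)$. Near $x$, the function $\lambda_jf+y_j^*\circ F$ differs from $\lambda f+y^*\circ F$ by a function whose Lipschitz constant tends to zero. By (3.1) and the closedness of the graphs, the limit satisfies (3.4).

Hence the triples with $x$ in the ball and $\lambda+\|y^*\|=1$ form a compact set. On this set $\lambda$ is positive, so it is bounded away from zero. □

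## 4 Compatibility of O-minimal Structures

We refer to [5] for the basic theory, including cell decomposition, definable choice and uniform finiteness. The o-minimal structures generated by the restricted analytic functions, without and with the exponential, are denoted $\mathbb R_{\rm an}$ and $\mathbb R_{\rm an,exp}$.

**Definition 4.1.** O-minimal structures are *compatible* if they are contained in one o-minimal structure. Sets or functions are *jointly definable* if they are definable in one o-minimal structure. They are *separately definable* if each of them is definable in some o-minimal structure.

We shall use the following published results.

**(a)** (Chain rule; [2], [4, Theorem 5.8].) If $h$ is locally Lipschitz and definable and $\gamma$ is a $C^1$ curve, then for almost all $t$ we have $(h\circ\gamma)'(t)=\langle x^*,\gamma'(t)\rangle$ for every $x^*\in\partial_Ch(\gamma(t))$.

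**(b)** (Stratification; [5, 13].) A closed definable set $A$ has a finite partition into definable $C^1$ manifolds $M$ such that $N(A,z)\perp T_zM$ for $z\in M$. Any Whitney stratification has this property: Fréchet normals are orthogonal to the strata, and Whitney's condition (a) lets us pass to the limit.

**(c)** (Parametrization; [15, Theorem 2.3].) For every $k$, a bounded definable set of dimension $e$ is the union of the images of finitely many $C^k$ mappings defined on $(0,1)^e$ whose derivatives up to order $k$ are bounded.

**(d)** (Zero sets; [5, 4.22].) For every finite $k$, a closed definable subset of $\mathbb R^n$ is the zero set of a $C^k$ function on $\mathbb R^n$ definable in the same structure.

**(e)** (Exponential; [18].) Every o-minimal structure is contained in one in which $\exp$ is definable.

**(f)** (Le Gal [11].) Call $h\in C^\infty(\mathbb R)$ *strongly transcendental* if for any distinct $s_1,\dots,s_l$ there is a $C$ such that, for every $k$, the $l(k+2)$ numbers $s_i$, $h^{(j)}(s_i)$ $(1\le i\le l,\ 0\le j\le k)$ generate a field of transcendence degree at least $l(k+2)-C$ over $\mathbb Q$. The restriction of such a function to $[0,1]$ is definable in an o-minimal structure. By a rational rescaling, the same holds on $[0,c]$ for any positive integer $c$.

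**(g)** (Theorem of the complement; Wilkie [19], in the form of Karpinski and Macintyre [9].) Let $\mathcal W$ be a collection of subsets of the spaces $\mathbb R^n$ which contains the semi-algebraic sets and is closed under finite intersections, products and linear bijections. Suppose that for each $A\subset\mathbb R^n$ in $\mathcal W$:

- the number of components of $A\cap X$ is bounded as $X$ runs through the affine subspaces of $\mathbb R^n$;
- there is an $N\ge n$ such that, for every finite $k$, $A$ is the projection of the zero set of a $C^k$ function on $\mathbb R^N$ whose graph is in $\mathcal W$, and $A$ is the projection of a closed member of $\mathcal W$.

Then $\mathcal W$ is contained in an o-minimal structure.

Our first result refines the decomposition theorem of [17] for functions of one variable. The proof adapts the genericity argument of [11].

**Proposition 4.2.** *Let $u\in C^\infty(\mathbb R)$ and $m\ge1$. Then $u=g_0+\dots+g_m$, where $g_0,\dots,g_{m-1}$ are real analytic and the restrictions to $[0,1]$ of any $m$ of the functions $g_0,\dots,g_m$ are jointly definable.*

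*Proof.* Let $\mathcal E$ be the Fréchet space of entire functions that are real on $\mathbb R$. Give $C^\infty(\mathbb R)$ the topology of locally uniform convergence of all derivatives. We claim that *if $T$ is a continuous linear surjection of $C^\infty(\mathbb R)$ onto itself and $b\in C^\infty(\mathbb R)$, then $Ta+b$ is strongly transcendental for all $a$ in a residual subset of $\mathcal E$.*

Fix $l$, $k$, a closed ball $B\subset\mathbb R^l$ whose points have distinct coordinates, and a real algebraic set $V\subset\mathbb R^{l(k+2)}$ defined over $\mathbb Q$ and of codimension greater than $l$. For $s\in\mathbb R^l$ put
$$J_a(s)=\big(s,\ ((Ta+b)^{(j)}(s_i))_{1\le i\le l,\ 0\le j\le k}\big).$$
The set of $a\in\mathcal E$ with $J_a(B)\cap V=\emptyset$ is open. We show that it is dense.

Polynomials are dense in $C^\infty(\mathbb R)$ and $T$ is onto. So for each $s\in B$ the linear mapping $c\mapsto((Tc)^{(j)}(s_i))$ carries the polynomials onto $\mathbb R^{l(k+1)}$. By compactness, one finite dimensional space $\mathcal P$ of polynomials serves for all $s$ in a neighborhood $U$ of $B$. Then $(s,c)\mapsto J_{a+c}(s)$ is a submersion on $U\times\mathcal P$. The preimage of $V$ is a finite union of manifolds of dimension less than $\dim\mathcal P$, so its projection to $\mathcal P$ has measure zero. This proves density.

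Intersect these open dense sets over all $l$, $k$, $V$ and all rational balls $B$. For $a$ in the intersection and $s$ with distinct coordinates, $J_a(s)$ lies in no such $V$. Its coordinates therefore have transcendence degree at least $l(k+2)-l$, which proves the claim.

Now take a smooth $\eta$ equal to $1$ on $[0,1]$ and supported in $(-1,2)$. For $0\le i<m$ set
$$(N_ia)(s)=\eta(s-3i)\sum_{0\le j<m,\ j\ne i}a(s-3i+3j),\qquad b_i(s)=-(\eta u)(s-3i).$$
The intervals $(3j-1,3j+2)$ are disjoint, so $N_i^2=0$ and $I+N_i$ is invertible. By the claim and Baire's theorem, there is an $a\in\mathcal E$ for which all the functions $h_i=a+N_ia+b_i$ are strongly transcendental.

Put $g_j(s)=a(s+3j)$ for $j<m$, and $g_m=u-\sum_{j<m}g_j$. For $s\in[0,1]$,
$$h_i(s+3j)=g_j(s)\quad(j<m,\ j\ne i),\qquad h_i(s+3i)=-g_m(s).$$
By (f), applied to $h_i$ on $[0,3m]$, the restrictions of all $g_j$ other than $g_i$ are jointly definable. If the omitted function is $g_m$, the remaining restrictions are definable in $\mathbb R_{\rm an}$. □

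The second result is a Sard theorem for intersections of sets taken from different structures. No transversality is assumed.

**Proposition 4.3.** *Let $A_1,\dots,A_r\subset\mathbb R^N$ be closed and separately definable, let $\pi:\mathbb R^N\to\mathbb R^d$ be linear, and let $R>0$. Let $\Sigma$ be the set of points $\pi z$ such that $z\in\bigcap A_i$, $\|z\|\le R$ and*
$$\pi^*\theta+v_1+\dots+v_r=0\tag{4.1}$$
*for some $v_i\in N(A_i,z)$ with $\|v_i\|\le R$ and some $\theta$ with $\max_j|\theta_j|=1$. Then $\dim_B\Sigma\le d-1$.*

*Proof.* Fix $k\ge2$. Apply (b) to $A_i$, and (c) to the part of each stratum in the ball $\|z\|\le R$, working in the structure of $A_i$. This covers the part of $A_i$ in the ball by finitely many mappings $\psi$ of open cubes, with bounded derivatives up to order $k$, such that
$$\psi'(s)^*v=0\quad\text{for all }v\in N(A_i,\psi(s)).\tag{4.2}$$
It is enough to estimate the part of $\Sigma$ that comes from one choice $\psi_1,\dots,\psi_r$ of these mappings, one index $j$ and one value $\theta_j=\pm1$. After permuting and reflecting coordinates we may write $\theta=(\theta',1)$ and $\pi=(\pi',\pi_d)$.

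Let $b$ run through an $\varepsilon$-net of $\{\pi'z:\|z\|\le R\}$ with $O(\varepsilon^{1-d})$ elements. Consider the Lagrangians
$$L_b(z,\theta',s_1,\dots,s_r,v_1,\dots,v_r)=\pi_dz+\langle\theta',\pi'z-b\rangle+\sum_i\langle v_i,z-\psi_i(s_i)\rangle .$$
(For $d=1$ there is a single function, without the second term.) We regard them on a fixed bounded open box containing all the relevant values of the variables. Its dimension is at most $D=(2r+1)N+d$, and the derivatives of $L_b$ up to order $k$ are bounded uniformly in $b$.

Take $z=\psi_1(s_1)=\dots=\psi_r(s_r)$, $\theta$ and $v_i$ as in the statement, and $b$ with $\|\pi'z-b\|\le\varepsilon$. The derivative of $L_b$ in $z$ vanishes by (4.1). The derivative in $s_i$ vanishes by (4.2), and the derivative in $v_i$ vanishes because $z=\psi_i(s_i)$. The derivative in $\theta'$ is $\pi'z-b$. Thus $\|\nabla L_b\|\le\varepsilon$ and $|L_b-\pi_dz|\le\sqrt d\,\varepsilon$ at this point.

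By Proposition 2.2, the points $\pi z$ attached to a given $b$ can be covered by $O(\varepsilon^{-D/k})$ balls of radius $\varepsilon$. Hence $\dim_B\Sigma\le d-1+D/k$. As $D$ does not depend on $k$, the result follows. □

The third result says that incompatibility always shows itself in a single intersection, with no quantifiers or parameters involved.

**Theorem 4.4.** *O-minimal structures $\mathcal S_0,\dots,\mathcal S_m$ are compatible if and only if, for every $N$ and all closed sets $A_i\subset\mathbb R^N$ definable in $\mathcal S_i$, the set $A_0\cap\dots\cap A_m$ has finitely many isolated points.*

*Proof.* Necessity is clear. We prove sufficiency; Steps 1 and 2 follow ideas of Khovanskii [10] and Lion [12].

Let $\mathcal A^k$ consist of the polynomial expressions in globally defined $C^k$ functions, each definable in one of the $\mathcal S_i$. Partial derivatives of members of $\mathcal A^k$ belong to $\mathcal A^{k-1}$.

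*Step 1. If the components of $G:\mathbb R^n\times\mathbb R^d\to\mathbb R^n$ are in $\mathcal A^{2d+1}$, then the number of nondegenerate zeros of $G(\cdot,p)$ is bounded uniformly in $p$.*

We use induction on $d$, for all $n$ at once. Let $d=0$ and write $G=P(\varphi_1,\dots,\varphi_l)$, with $P$ a polynomial mapping and each $\varphi_j$ definable in one of the structures. The zero set of $G$ is homeomorphic to
$$\{(x,t):\ t_j=\varphi_j(x)\ (j\le l),\ P(t)=0\}.$$
This is an intersection of the kind in the statement. Nondegenerate zeros are isolated, so there are finitely many.

Let $d\ge1$ and write $p=(q,\tau)$ with $\tau\in\mathbb R$. Suppose that $G(\cdot,q_j,\tau_j)$ has at least $j$ nondegenerate zeros, $j=1,2,\dots$. For $w=(x,\tau,\zeta)\in\mathbb R^{n+2}$ put
$$H(w,q)=\big(G(x,q,\tau),\ \zeta\det G'_x(x,q,\tau)-1\big),\qquad C_q=\{w:H(w,q)=0\}.$$
The components of $H$ are in $\mathcal A^{2d}$, and at its zeros the derivative of $H$ in $(x,\zeta)$ is invertible. So $C_q$ is a closed subset and a one dimensional $C^2$ submanifold, on which $\tau$ is a local coordinate. Then $\tau$ is strictly monotone along each component of $C_q$. It follows that $C_{q_j}$ has at least $j$ components.

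For almost every $c\in\mathbb R^{n+2}$, the function $\|w-c\|^2$ has only nondegenerate critical points on $C_{q_j}$. This is [14, Theorem 6.6]; its proof applies Sard's theorem to a mapping between manifolds of equal dimension, which is $C^1$ here. Fix one $c$ that is good for all $j$.

Let $\xi(w,q)$ be the vector product of the $n+1$ rows of $H'_w$. It is a nonvanishing tangent field along $C_q$. The mapping
$$\widetilde G(w,q)=\big(H(w,q),\ \langle\xi(w,q),w-c\rangle\big)$$
has components in $\mathcal A^{2d-1}$. Each component of $C_{q_j}$ contains a point nearest to $c$. There $\widetilde G(\cdot,q_j)$ vanishes and its last coordinate has nonzero derivative along the curve, so the zero is nondegenerate. Thus $\widetilde G(\cdot,q_j)$ has at least $j$ nondegenerate zeros. Since $q\in\mathbb R^{d-1}$, this contradicts the induction hypothesis.

*Step 2. If $\rho\ge0$ is a function on $\mathbb R^n\times\mathbb R^d$ belonging to $\mathcal A^{2(n+d)+4}$, then the number of components of $Z_p=\{x:\rho(x,p)=0\}$ is bounded uniformly in $p$.*

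Take points $z_1,\dots,z_l$ in different components of $Z_p$ and $R>\max\|z_i\|$. Set $\varphi_\varepsilon(x)=\rho(x,p)+\varepsilon(\|x\|^2-R^2)$. As $\varepsilon\downarrow0$, the compact sets $\{\varphi_\varepsilon\le0\}$ decrease to a subset of $Z_p$. A nested intersection of compact connected sets is connected. So for small $\varepsilon$ the points $z_i$ lie in different components of $\{\varphi_\varepsilon\le0\}$, and hence in different components $U_i$ of $\{\varphi_\varepsilon<0\}$.

Each $U_i$ is bounded and $\varphi_\varepsilon=0$ on its boundary. For small $v$, the function $\varphi_\varepsilon-\langle v,\cdot\rangle$ therefore has a local minimum in every $U_i$. By Sard's theorem we may take for $v$ a regular value of $\nabla\varphi_\varepsilon$. Then the system
$$\nabla_x\rho(x,p)+2\varepsilon x-v=0$$
has at least $l$ nondegenerate solutions. Step 1, with parameters $(p,\varepsilon,v)$, bounds $l$.

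*Step 3.* Let $\mathcal W$ consist of the projections, onto initial coordinates, of the intersections $A_0\cap\dots\cap A_m$ in the statement. It is closed under intersections, products and linear bijections.

It contains every $\mathcal S_i$, because every definable set is the projection of a closed one. Indeed, it is a finite union of cells. A cell $C$ is locally closed, so either it is closed or it is the projection of the closed set $\{(x,t):x\in\overline C,\ t\,d(x,\overline C\setminus C)=1\}$.

Let $A\subset\mathbb R^n$ be the projection of $\bigcap A_i\subset\mathbb R^N$. For any $k$, (d) gives $C^k$ functions $\alpha_i$ on $\mathbb R^N$, definable in $\mathcal S_i$, with zero sets $A_i$. The function $\rho_k=\sum\alpha_i^2$ has zero set $\bigcap A_i$. Its graph is in $\mathcal W$, as we see by introducing variables for the values of the $\alpha_i$.

Finally, write an affine subspace of $\mathbb R^n$ as $X=\{x:Lx=b\}$ with an $n\times n$ matrix $L$. Then $A\cap X$ is the projection of the zero set of $\rho_k(x,x')+\|Lx-b\|^2$. Step 2, with parameters $(L,b)$ and $k$ large, bounds the number of its components. By (g), $\mathcal W$ lies in an o-minimal structure. □

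## 5 Main Theorems

We begin with the example.

**Theorem 5.1.** *Let $n\ge2$, $m=n-1$, and let $E\ne\emptyset$ be a countable union of thin sets. There are $C^\infty$ functions $f,F_1,\dots,F_m$ on $\mathbb R^n$ such that:*

(i) *any $n-1$ of them are jointly definable;*

(ii) *all of them except possibly $F_m$ are real analytic and definable in $\mathbb R_{\rm an,exp}$;*

(iii) *the problem of minimizing $f$ subject to $F_1=\dots=F_m=0$ is normal, and its set of critical values is $E$.*

*If $E$ is thin, the functions can be chosen so that, after one polynomial inequality is added, the feasible set is compact and* (iii) *still holds.*

*Proof.* Take $W$ from Proposition 2.3. The function $V(t)=e^{-t^2}W(t)$ belongs to the Schwartz space. Let
$$\sigma(t)=\frac12\Big(1+\frac t{\sqrt{1+t^2}}\Big),$$
a semi-algebraic analytic diffeomorphism of $\mathbb R$ onto $(0,1)$. Put $u=V\circ\sigma^{-1}$ on $(0,1)$ and $u=0$ elsewhere. Differentiation in $s=\sigma(t)$ corresponds to the operator $2(1+t^2)^{3/2}d/dt$, which preserves the Schwartz space. So $u$ and all its derivatives tend to zero at $0$ and $1$, and $u\in C^\infty(\mathbb R)$.

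Write $u=g_0+\dots+g_m$ as in Proposition 4.2. For $x=(x_0,\dots,x_m)$ set
$$f(x)=e^{x_0^2}\big(g_0(\sigma(x_0))+x_1+\dots+x_m\big),$$
$$F_i(x)=e^{x_0^2}\big(x_i-g_i(\sigma(x_0))\big),\qquad i=1,\dots,m.$$
Each of these functions involves only one of the $g_i$, and only on $[0,1]$. So (i) and (ii) follow from Proposition 4.2 and (e).

The functions $x_0,F_1,\dots,F_m$ form a global smooth coordinate system on $\mathbb R^n$, and
$$f=W(x_0)+F_1+\dots+F_m.\tag{5.1}$$
Hence the problem is normal. A feasible point is critical exactly when $W'(x_0)=0$, and the cost there is $W(x_0)$. This proves (iii).

If $E$ is thin, take $W$ constant on $(-\infty,0]$ and on $[1,\infty)$, and add the constraint $x_0^2-x_0\le0$. The feasible set becomes a compact arc, and the gradients of the active constraints remain independent. Since $W'(0)=W'(1)=0$, the critical values are unchanged. □

For $E=\mathbb Q$ we get the problem announced in the introduction. The number $n-1$ in (i) is the largest possible, because Theorems 5.1 and 5.2 of [7] admit the following improvement for standard problems.

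**Theorem 5.2.** *Let $(\mathbf P)$ be a standard normal problem in $n$ variables satisfying* (**A**). *If every collection of at most $n$ of the functions $f,F_1,\dots,F_m$ is jointly definable, then $(\mathbf P)$ has finitely many critical values.*

*Suppose the functions depend on a parameter $p\in\mathbb R^d$ and the definability assumption holds for them as functions of $(x,p)$. Then the number of critical values is bounded uniformly over those $p$ for which the problem is normal and satisfies* (**A**).

*Proof.* Let $x$ be critical. By normality and (3.1), there are $x_0^*\in\partial_Cf(x)$ and $x_i^*\in\partial_CF_i(x)$ such that $x_0^*$ is a linear combination of those $x_i^*$ for which $F_i(x)=0$. Choose among the latter a basis of their span, indexed by $I\subset\{1,\dots,m\}$.

Suppose $|I|<n$. Then $x$ belongs to the set $C_I$ of points at which the $F_i$, $i\in I$, vanish and some Clarke subgradient of $f$ is a linear combination of Clarke subgradients of these $F_i$, one for each $i$. At most $n$ functions are involved, so $C_I$ and $f$ are jointly definable.

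If $f(C_I)$ were infinite, it would contain an interval. Definable choice would then give a $C^1$ curve $\gamma$ in $C_I$ with $f(\gamma(t))=t$. By (a), for almost every $t$ all Clarke subgradients of $f$ at $\gamma(t)$ have inner product $1$ with $\gamma'(t)$, while those of the $F_i$, $i\in I$, are orthogonal to $\gamma'(t)$. This contradicts $\gamma(t)\in C_I$. So $f(C_I)$ is finite.

Suppose $|I|=n$. Then $x$ belongs to the set $D_I$ of points at which the $F_i$, $i\in I$, vanish and admit a linearly independent choice of Clarke subgradients. This set does not involve $f$, so it is definable too. If it were infinite, it would contain a $C^1$ curve with nonzero velocity. By (a), the velocity would almost everywhere be orthogonal to $n$ independent vectors, which is impossible. So $D_I$ is finite.

There are finitely many sets $I$, which proves the first statement. In the parametric case, the finite sets $f(C_I)$ and $D_I$ form, for each $I$, a family definable in one structure. The uniform finiteness theorem bounds their cardinalities. □

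We next show that Theorem 5.1 exhausts the possible sets of critical values. No compatibility is assumed now, and the problem need not be standard.

**Theorem 5.3.** *Let $(\mathbf P)$ be normal and satisfy* (**A**), *and let $f,F_1,\dots,F_m,Q$ be separately definable. Then the values of $f$ at the critical points in any closed ball form a thin set.*

*Proof.* The set is compact by Proposition 3.2. Put $F_0=f$, and in the space of $z=(x,t_0,\dots,t_m)$ consider the closed, separately definable sets
$$A_i=\{z:t_i=F_i(x)\}\quad(0\le i\le m),\qquad A_{m+1}=\{z:(t_1,\dots,t_m)\in Q\}.$$
Let $x$ be a critical point in the ball, with $\lambda=1$ and multiplier $y^*=(y_1,\dots,y_m)$. Put $y_0=1$ and $z=(x,f(x),F(x))$. By (3.1) there are $x_i^*\in\partial(y_iF_i)(x)$ with $\sum_{i=0}^mx_i^*=0$.

Let $e_0,\dots,e_m$ be the standard basis of the $t$-space. By (3.2) and (3.4),
$$v_i=(x_i^*,-y_ie_i)\in N(A_i,z)\quad(0\le i\le m),\qquad v_{m+1}=\Big(0,\sum_{i=1}^my_ie_i\Big)\in N(A_{m+1},z).$$
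The sum of these vectors is $(0,-e_0)$, so (4.1) holds with $\pi z=t_0$ and $\theta=1$. By Proposition 3.2 and (**A**), the points $z$ and the vectors $v_i$ are bounded uniformly in $x$. It remains to apply Proposition 4.3 with $d=1$. □

Theorems 5.1 and 5.3 together give a complete description. (The empty set is obtained from inconsistent constraints.)

**Corollary 5.4.** *A subset of $\mathbb R$ is the set of critical values of a normal problem with separately definable data satisfying* (**A**) *if and only if it is a countable union of thin sets. It arises from such a problem with compact feasible set if and only if it is thin.*

The structures behind Theorem 5.1 were built for the purpose. The next theorem shows that any incompatible structures destroy finiteness.

**Theorem 5.5.** *Let $\mathcal S_0,\dots,\mathcal S_m$ be o-minimal structures, $m\ge1$, and let $k\ge2$ be an integer. The following are equivalent.*

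(i) *The structures are compatible.*

(ii) *Every normal problem satisfying* (**A**), *in any number of variables, with $f$ definable in $\mathcal S_0$, $F_i$ definable in $\mathcal S_i$ and $Q$ semi-algebraic, has finitely many critical values.*

(iii) *In every such problem with $C^k$ data and $Q=\{0\}$, the cost takes finitely many values on each bounded set of critical points.*

*Proof.* The implication (i)⇒(ii) is [7, Theorem 5.1], and (ii)⇒(iii) is trivial.

Suppose that (i) fails. By Theorem 4.4 there are closed sets $A_i\subset\mathbb R^N$, definable in $\mathcal S_i$, whose intersection has infinitely many isolated points. Carry them into the open unit ball by $x\mapsto x/\sqrt{1+\|x\|^2}$ and take closures. Taking closures adds points only on the unit sphere. So we may assume that the $A_i$ lie in the closed unit ball.

By (d) and squaring, there are $C^k$ functions $\alpha_i\ge0$, definable in $\mathcal S_i$, with zero sets $A_i$. Then $\rho=\alpha_0+\dots+\alpha_m$ has infinitely many isolated zeros and is positive outside the unit ball.

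We claim that $\rho$ takes arbitrarily small positive values at critical points in the ball $\|x\|\le2$. If not, choose $0<\varepsilon<\min_{\|x\|=2}\rho$ such that this ball contains no critical point with $0<\rho\le\varepsilon$. The sets
$$D_\delta=\{x:\|x\|\le2,\ \rho(x)\le\delta\},\qquad0<\delta\le\varepsilon,$$
are compact manifolds with boundary. The gradient flow of $\rho$ gives a deformation retraction of $D_\varepsilon$ onto each $D_\delta$, so they all have the same finite number of components.

On the other hand, any finite number of isolated zeros can be enclosed in disjoint small balls on whose boundaries $\rho>0$. These zeros lie in different components of $D_\delta$ when $\delta$ is small. This contradiction proves the claim.

Now consider the problem
$$\text{minimize }\ \alpha_0(x)+t_1+\dots+t_m\quad\text{s.t.}\quad t_i-\alpha_i(x)=0,\quad i=1,\dots,m.$$
It is normal. A feasible point is critical exactly when $\nabla\rho(x)=0$, and the cost there is $\rho(x)$. So (iii) fails. □

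In particular, if finiteness holds for each individual problem that mixes the given structures, then the uniform bound of [7, Theorem 5.2] holds automatically for families of such problems.

The number of variables needed to detect incompatibility is not bounded independently of $m$. Take the $m+1$ structures generated by the individual functions of Theorem 5.1, with $E$ infinite. They are incompatible, but any $m$ of them are compatible. By Theorem 5.2, all standard normal Lipschitz problems in at most $m$ variables that mix them have finitely many critical values. We do not know whether the number of variables can be bounded for pairs of structures.

We turn finally to the question of how typical normality is. The next theorem is the counterpart of Theorems 5.3 and 5.7 of [7] for separately definable data. It needs neither smoothness of $F$ nor convexity of $Q$.

**Theorem 5.6.** *Let $F:\mathbb R^n\times\mathbb R^d\to\mathbb R^m$ be locally Lipschitz, let $Q$ be closed, and let $F_1,\dots,F_m,Q$ be separately definable. Assume that the system $F(x,p)\in Q$ is normal in the variables $(x,p)$. Then the set of $p$ for which the system $F(\cdot,p)\in Q$ is not normal is a countable union of sets of box dimension at most $d-1$. In particular, it is of the first category and has Hausdorff dimension at most $d-1$.*

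The normality assumption always holds for perturbations of the right-hand side, $F(x,p)=F(x)-p$.

*Proof.* Let $p$ be an abnormal parameter. There are a feasible $x$ and a nonzero $y^*\in N(Q,F(x,p))$ with $0\in\partial(y^*\circ F(\cdot,p))(x)$. By (3.3), $(0,p^*)\in\partial(y^*\circ F)(x,p)$ for some $p^*$, and $p^*\ne0$ by normality in $(x,p)$. After multiplying $y^*$ by a positive number, we may assume that $\max_j|p_j^*|=1$.

In the space of $z=(x,p,t_1,\dots,t_m)$ put $A_i=\{t_i=F_i(x,p)\}$ for $1\le i\le m$, and $A_{m+1}=\{t\in Q\}$. As in the proof of Theorem 5.3, (3.1) and (3.2) give normals to these sets at $z=(x,p,F(x,p))$ whose sum is $(0,p^*,0)$. So (4.1) holds with $\pi z=p$ and $\theta=-p^*$. Hence $p$ belongs to the set $\Sigma$ of Proposition 4.3 for some integer $R$.

This proves the first assertion. The last follows because a subset of $\mathbb R^d$ of box dimension less than $d$ is nowhere dense, and Hausdorff dimension is countably stable. □

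With a common structure, the abnormal parameters lie in finitely many manifolds of dimension less than $d$. The following example shows that this stronger conclusion is lost.

**Example 5.7.** Let $n\ge2$, take the functions of Theorem 5.1, and consider the system
$$f(x)=p_0,\qquad F_1(x)=p_1,\quad\dots,\quad F_{n-1}(x)=p_{n-1}.$$
By (5.1), its Jacobian is singular exactly where $W'(x_0)=0$. So the set of abnormal parameters is
$$\{p\in\mathbb R^n:\ p_0-p_1-\dots-p_{n-1}\in E\}.$$
For $E=\mathbb Q$ this set is dense. For an uncountable thin set $E$ it consists of uncountably many parallel hyperplanes, so its $(n-1)$-dimensional Hausdorff measure is not σ-finite. In both cases any $n-1$ of the $n$ equations are jointly definable.
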